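# How Biased Is the Best Forecast? Phantom Congestion in Application-Driven Learning of Loads and Reserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Application-driven learning biases the load forecast and tunes the reserve requirements so that a deterministic dispatch minimizes the expected operating cost. The bias is usually regarded as a correction comparable to the forecast error. We determine how large it must be, in the worst case, on every DC network. If reserves are required unit by unit, the ratio of bias to error is an explicit spanning-tree constant of the network, up to a factor that depends only on prices. This constant is at least $n-1$ on every network with $n$ buses, and is of order $n^2$ on a ladder. If two generating buses share a reserve zone, no such ratio exists. The best forecast may then congest, in the plan, lines that are never congested in operation, and its bias remains as large as the line capacities when the error vanishes. We identify the exact convex envelope of these limiting biases, and show that avoiding them can multiply the cost of uncertainty by any factor. We also show that the optimal cost does not depend on the network data given to the planner, and that forecasting line limits as well makes the load bias small.

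**Key words:** application-driven learning, biased forecasts, reserve zones, congestion, bilevel optimization

## 1. Introduction

System operators schedule energy and reserves by solving a deterministic linear program fed with a point forecast. Since that program is hard to change, they adjust its inputs. Dias Garcia et al. (2021) turned this practice into an estimation method. Nodal load forecasts and zonal reserve requirements are trained jointly, with the realized operating cost as the loss, and the estimator converges to the best forecasting model in a given class.

The resulting forecast is biased, and it is natural to expect the bias to be modest. The scalable algorithm of that paper is a local search started at least squares. Its benchmark for industry practice inflates the load by at most 5%. Both choices suit a target that lies close to the true mean, and that moves closer as statistical forecasts improve. This paper asks whether the target has that property.

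### 1.1. Gap in the literature

Morales et al. (2014) and Dvorkin et al. (2019) used bilevel programs to tune, respectively, scheduled renewable production and zonal reserve requirements. Morales et al. (2021) learn a net demand for a merit-order dispatch without a network, and Shen et al. (2026) learn correlated reserve requirements. These works concern how to compute good inputs and how much they save.

The closest theoretical work is by Homem-de-Mello et al. (2024). They show that a two-stage linear program with fixed recourse and costs can be solved with one suitably chosen scenario, which may lie outside the support of the data. To our knowledge, no bound is known on how far away it must lie. Their setting also uses one model for planning and assessment, whereas a planner with reserves ignores how those reserves will be deployed.

Zhang et al. (2014) analyze stochastic dispatch under small errors by working around the nominal congestion pattern. We shall see that the best forecast can leave that pattern. It is also known, from the study of attacks, that false load data can mislead a dispatch (Yuan et al. 2011, Chen et al. 2019). Here the same device reduces the cost.

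### 1.2. Objective and contribution

Our objective is to bound the distance between the best forecast and the mean load. We make the following contributions.

1. We characterize the plans that forecasts can induce, and deduce that the planner's topology, reactances and finite line limits do not affect the optimal cost (Theorem 1). The proof adapts the inversion idea of Homem-de-Mello et al. (2024).

2. For unit-level reserve requirements, we give upper and lower bounds on the bias that match on every network, up to a price ratio (Theorem 2). The lower bound uses no reserves, so it also shows how far outside the support an optimal scenario can be forced to lie.

3. For zonal requirements, we show that the bias need not vanish with the error, and we find its exact envelope (Theorem 3). With one unit per bus, a vanishing bias is guaranteed if and only if every zone is a single bus (Corollary 1).

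4. We show that forecasting at most $n-1$ line limits gives the same cost with a load bias that has no network factor (Proposition 2).

## 2. The Closed-Loop Energy and Reserve Model

We fix the value of the features and allow any forecast of the net load at every bus. Our results therefore describe the target of a sufficiently flexible forecasting model.

### 2.1. Planning and assessment

The network is connected, with $n\ge2$ buses, reactances $x_a>0$ and finite line limits $F_a>0$. For a line $a$ oriented from bus $i$ to bus $j$, let $d_a=e_i-e_j$. Let $L=\sum_a d_ad_a^\top/x_a$ and $B_a=d_a^\top L^+/x_a$. An injection $q$ in $H=\{q:\mathbf 1^\top q=0\}$ causes the flow $B_aq$, and the feasible injections form the polytope
$$P=\{q\in H:\ |B_aq|\le F_a\ \text{for all } a\}.$$
Let $w_a=B_ad_a\in(0,1]$ be the share of a transfer between the ends of $a$ that is carried by $a$. The entries of $B_a$ sum to zero and, by the maximum principle, have range $w_a$. Hence
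$$\|B_a\|_\infty\le1,\qquad |B_aq|\le \tfrac12w_a\|q\|_1\quad (q\in H).\tag{1}$$

A *plan* $z=(g,r^{up},r^{dn})$ belongs to the polytope $Z$ given by
$$0\le r^{up}\le\bar r^{up},\qquad 0\le r^{dn}\le\bar r^{dn},\qquad r^{dn}\le g\le K-r^{up}.$$
Energy costs $c^\top g$, and reserves cost $C(r)=p^{up\top}r^{up}+p^{dn\top}r^{dn}$. The incidence matrices $M$ and $N$ assign units to buses and to zones. A nodal imbalance $\delta$ costs
$$h(\delta)=\sum_j\big[\lambda^{LS}(\delta_j)_++\lambda^{SP}(-\delta_j)_+\big].$$
We write $\Pi=\partial h(0)=[-\lambda^{SP},\lambda^{LS}]^n$ and $\Lambda=\lambda^{LS}+\lambda^{SP}$.

Given a forecast $(\hat D,\hat R^{up},\hat R^{dn})$, the planner solves
$$\min\big\{c^\top g+C(r)+h(\delta):\ z\in Z,\ Nr^{up}=\hat R^{up},\ Nr^{dn}=\hat R^{dn},\ q=Mg+\delta-\hat D\in P\big\}.\tag{2}$$
Once the load $D$ is observed, the plan costs $C(r)+Q(z,D)$, where
$$Q(z,D)=\min\big\{c^\top g'+h(\delta):\ g-r^{dn}\le g'\le g+r^{up},\ q=Mg'+\delta-D\in P\big\}.\tag{3}$$

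**Remark 1.** In (3), energy is charged as produced, following the description in Section 2 of Dias Garcia et al. (2021). Their displayed assessment objective charges the set point $g$ instead. Under that reading, deployed upward reserve is free energy. If $p^{up}<c$, the best forecast is then biased even on one bus with no uncertainty, and our question has a trivial answer. Theorems 1 and 2(b) hold under both readings.

### 2.2. Optimal forecasts

Let $J(z)=C(r)+\mathbb E\,Q(z,D)$. A forecast *induces* $z$ if $z$ is optimal in (2). It is *optimal* if it induces a plan that minimizes $J$ among all induced plans. Under the uniqueness assumption of Dias Garcia et al. (2021), this is their criterion.

Let $\mu=\mathbb ED$. The *bias* of a forecast is $\hat D-\mu$. Without uncertainty, the system would cost
$$V=\min\{c^\top g+h(\delta):\ 0\le g\le K,\ Mg+\delta-\mu\in P\},\tag{4}$$
and we call $\Delta(z)=J(z)-V$ the *excess cost*.

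Prices $(\pi,\rho^{up},\rho^{dn})$ *support* $z$ if $z$ maximizes over $Z$ the profit
$$(M^\top\pi-c)^\top g+(N^\top\rho^{up}-p^{up})^\top r^{up}+(N^\top\rho^{dn}-p^{dn})^\top r^{dn}.$$
By linear programming duality, a feasible $(z,\delta,q)$ solves (2) if and only if some prices satisfy
$$\text{the prices support } z,\qquad \pi\in\partial h(\delta),\qquad q\in\arg\min_{q'\in P}\pi^\top q'.\tag{5}$$
The same prices then satisfy (5) at every solution of (2). If $\pi$ is interior to $\Pi$, then $\delta=0$.

## 3. A Motivating Example

We take the four generators of the single-bus case study of Dias Garcia et al. (2021), keep their calibration, and place them on a triangle. Each unit is named after its energy cost.

| Unit | Bus | Energy cost | Capacity |
|---|---|---|---|
| U1 | 2 | 1 | 5 |
| U2 | 1 | 2 | 5 |
| U4 | 2 | 4 | 2.5 |
| U8 | 3 | 8 | 2.5 |

Reserve prices are 30% of energy costs, and reserve caps are 30% of capacities. There is one zone, $\lambda^{LS}=64$ and $\lambda^{SP}=24$. Lines 12, 23 and 13 have reactances $1,4,5$ and limits $3,3,1$. The load is $(3\pm\sigma,\,6,\,3)$, with equally likely signs.

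Without uncertainty, every line carries 1, only line 13 is congested, and the nodal prices are $(3,4,8)$. For every $0<\sigma<1/2$, however, the unique optimal forecast is
$$\hat D=(1-2\sigma,\ 8.5+1.25\sigma,\ 2.5-0.25\sigma),\qquad \hat R^{up}=2\sigma,\qquad \hat R^{dn}=0.$$
A load that is almost exactly 3 is forecast at 1. A load that is known to be 6 is forecast at 8.5. The excess cost is $2.2\sigma$. For small $\sigma$, every forecast whose plan leaves lines 12 and 23 below their limits pays at least $3.4\sigma$. Appendix B verifies these claims.

The best unit to absorb the fluctuation is U2. The planner values its upward reserve at the offer $0.6$ plus the forgone margin $3-2$, and so prefers U4 at $1.2$. The optimal forecast loads line 12 to its limit in the plan, which depresses the price at bus 1 and reverses that preference. In operation, line 12 carries less than a third of its limit. We call this *phantom congestion*. The forecast must fill the whole unused capacity of the line before the price moves, however small the reserve to be relocated.

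## 4. Bias Results

We state the assumptions first and then the theorems. All proofs are in Appendix A.

**Assumption 1.** The load satisfies $\|D-\mu\|_1\le\sigma$ with probability 1.

**Assumption 2.** Reserve prices are positive, and (4) has a vector $\pi^0$ of nodal prices in the interior of $\Pi$.

Assumption 2 says that the mean load is served without scarcity. By a *system* we mean units, penalties and a mean load that satisfy it. Let $\epsilon$ be the smallest of the reserve prices and of the numbers $\lambda^{LS}-\pi^0_j$ and $\lambda^{SP}+\pi^0_j$. The price ratio $\chi=\Lambda/\epsilon$ is at least 2.

**Theorem 1.** *Replace $P$ in (2) by any nonempty polytope $\tilde P\subset H$. A plan $z$ is induced by some forecast if and only if it is supported by prices with $\pi\in\Pi$. In that case it is induced by*
$$(Mg-\hat q,\ Nr^{up},\ Nr^{dn})\quad\text{for every }\hat q\in\arg\min_{q\in\tilde P}\pi^\top q.\tag{6}$$
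*Consequently an optimal forecast exists, and its cost does not depend on $\tilde P$.*

Closing the loop thus amounts to choosing nodal prices. The planner's network only determines which forecast is needed to produce them. From now on the planner has the true network, unless stated otherwise.

Define the network constant
$$\kappa=\max\big\{\|q\|_1:\ q\in H,\ |B_aq|\le w_a\text{ for all lines } a\text{ of some spanning tree}\big\}.$$
It depends only on the graph and the reactances.

**Theorem 2.** *Fix the graph and the reactances.*

*(a) Suppose that each unit is its own reserve zone. For all line limits, systems and loads satisfying Assumption 1, some optimal forecast has*
$$\|\hat D-\mu\|_1\le\tfrac32\,\chi\,\kappa\,\sigma.$$

*(b) For every $k\ge1$ there are line limits and a system, with one unit per bus and $\chi<3$, for which the following holds. For each small $\sigma$ there is a load satisfying Assumption 1 whose unique optimal forecast has*
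$$\|\hat D-\mu\|_1=\tfrac12\,\kappa\,\sigma.$$
*Moreover, every forecast with at most $k$ times the optimal excess cost has $\|\hat D-\mu\|_1\ge\kappa\sigma/3$.*

In part (b), a good plan keeps a margin on every line of a tree. The planner has no input for margins, so they must be bought with load bias, and the required angle shifts add up along the tree.

**Proposition 1.** *Every network has $\kappa\ge n-1$. Radial networks have $\kappa=2(n-1)$. A ladder with equal reactances has $n^2/6\le\kappa\le3n^2$. A triangle with reactances $1,1,x$ has $\kappa\ge2/x$.*

We now turn to zones that contain several units. Write $F_{\min}=\min_aF_a$.

**Theorem 3.** *Fix the network, including its line limits.*

*(a) For all zones, systems and loads satisfying Assumption 1, some optimal forecast has a bias within $\ell_1$-distance $\chi\sigma/2$ of the polytope $2P$.*

*(b) Let $q^0$ be in the relative interior of $P$, and let $v$ be a vertex of $P$. There is a system with one unit per bus and a single zone for which the following holds. For each small $\sigma$ there is a load satisfying Assumption 1 whose unique optimal forecast has*
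$$\|\hat D-\mu-(q^0-v)\|_1\le2\sigma,$$
*although the optimal plan never congests a line in operation.*

*(c) Suppose that two buses belong to the same zone, and let $k\ge1$. There is a system with one unit per bus for which the following holds. For each small $\sigma$ there is a load satisfying Assumption 1 under which every forecast with $\|\hat D-\mu\|_1\le F_{\min}/2$ has at least $k$ times the optimal excess cost.*

Letting $q^0$ approach $-v$ in part (b) yields limiting biases that approach any vertex of $2P$. Hence no smaller closed convex set can replace $2P$ in part (a). In particular, reinforcing the grid enlarges the worst-case bias.

**Corollary 1.** *Fix a network with one unit per bus and a partition of the buses into zones. Every system admits optimal forecasts whose bias tends to zero with $\sigma$ if and only if every zone is a single bus.*

**Remark 2.** The lower bounds do not depend on how the planner breaks ties. In each construction, the good forecast comes from prices that are interior to $\Pi$ and have a unique minimizer on $P$. By (5), they fix $Mg$, and with it the whole plan.

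## 5. Consequences for Solution Methods

Theorem 3(c) limits every method that stays near the statistical forecast. This includes optimizing only the reserves, scaling the load by a moderate multiplier, and any local search that remains within $F_{\min}/2$ of the mean. In the worst case, none of them has a bounded approximation ratio for the excess cost. An exact method avoids this loss, but may report loads that no market participant would recognize.

The conflict disappears if the distortion is moved to the line limits. These are also right-hand-side parameters of (2), so they fit the same learning framework.

**Proposition 2.** *Suppose that the forecast may also tighten the planner's line limits, separately in each direction and possibly to negative values. The optimal cost is unchanged. For all zones, systems and loads satisfying Assumption 1, it is attained by tightening at most $n-1$ limits and using a load forecast with $\|\hat D-\mu\|_1\le\chi\sigma/2$.*

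## 6. Conclusions

We have bounded the bias of the best application-driven forecast on every DC network. With unit-level requirements, it is the forecast error amplified by a spanning-tree constant. With zonal requirements, it can remain of the order of the line capacities, because the forecast must also tell the planner where to hold reserves.

These are worst-case results for one period and bounded errors. The saving from phantom congestion is $O(\sigma)$, so it is large relative to the cost of uncertainty and not to the total cost. We have not shown that the factor $\chi$ in Theorem 2(a) is necessary. Nor have we measured how often the effect occurs in large test systems, although Section 3 shows that it occurs under an existing calibration.

## Appendix A. Proofs of Theorems

Every feasible redispatch in (3) satisfies, for every vector $\pi$,
$$c^\top g'+h(\delta)=\pi^\top D+\pi^\top q+(c-M^\top\pi)^\top g'+\big[h(\delta)-\pi^\top\delta\big].\tag{7}$$
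For each plan we fix an optimal redispatch $(g',\delta,q)$ that is measurable in $D$. We write $\bar q=\mathbb Eq$ and $\|r\|_1=\|r^{up}\|_1+\|r^{dn}\|_1$.

**Proof of Theorem 1.** Necessity follows from (5), since $\partial h(\delta)\subset\Pi$. Conversely, let prices with $\pi\in\Pi$ support $z$. A minimizer $\hat q$ exists because $\tilde P$ is a nonempty polytope. Under the forecast (6), the point $(z,0,\hat q)$ is feasible and satisfies (5), so it is optimal. The supported plans form a finite union of faces of $Z$. This set is compact and does not depend on $\tilde P$, and $J$ is continuous. *Q.E.D.*

**Lemma 1.** *Let $\pi$ be a random vector in $\Pi$, jointly distributed with $D$. Let $\pi_{(i)}$ be the price at the bus of unit $i$, and set*
$$\Phi_i=(\mathbb E\pi_{(i)}-c_i)g_i+\big(\mathbb E(\pi_{(i)}-c_i)_+-p_i^{up}\big)r_i^{up}+\big(\mathbb E(c_i-\pi_{(i)})_+-p_i^{dn}\big)r_i^{dn}.$$
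*Then*
$$J(z)\ge\mathbb E\Big[\pi^\top D+\min_{q\in P}\pi^\top q\Big]-\sum_i\Phi_i.$$
*Equality holds if and only if, almost surely, some feasible redispatch has $\pi\in\partial h(\delta)$, minimizes $\pi^\top q$ over $P$, and puts each unit at the top of its range when $\pi_{(i)}>c_i$ and at the bottom when $\pi_{(i)}<c_i$.*

**Proof.** Minimize the last three terms of (7) separately, take expectations, and add $C(r)$. *Q.E.D.*

**Lemma 2.** *Under Assumptions 1 and 2, every plan satisfies*
$$\|Mg-\mu-\bar q\|_1\le\Delta(z)/\epsilon.\tag{8}$$
*Some induced plan has $\Delta(z)\le\Lambda\sigma/2$. Every plan with this property satisfies, almost surely,*
$$\|Mg-\mu-\bar q\|_1\le\chi\sigma/2,\qquad \|q-\bar q\|_1\le(2\chi+1)\sigma.\tag{9}$$

**Proof.** Set $\Gamma(D)=Q(z,D)-V-\pi^{0\top}(D-\mu)$. Identity (7) with $\pi=\pi^0$, together with duality in (4), gives $\Gamma(D)\ge\epsilon\|\delta\|_1$. Therefore
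$$\Delta(z)=C(r)+\mathbb E\Gamma(D)\ge\epsilon\big(\|r\|_1+\mathbb E\|\delta\|_1\big).$$
Since $Mg-\mu-\bar q=\mathbb E[M(g-g')-\delta]$, this proves (8).

Let $g^0$ solve (4), where the imbalance is zero by Assumption 2. The plan $(g^0,0,0)$ is supported by $(\pi^0,0,0)$, so it is induced. Absorbing the whole error as imbalance shows that its excess cost is at most
$$\mathbb Eh(D-\mu)=\tfrac12\Lambda\,\mathbb E\|D-\mu\|_1\le\Lambda\sigma/2.$$

Now let $\Delta(z)\le\Lambda\sigma/2$. The first bound in (9) follows from (8). Absorbing $D-\mu$ as imbalance gives $\Gamma(D)\le\Gamma(\mu)+\Lambda\sigma$, and convexity gives $\Gamma(\mu)\le\mathbb E\Gamma(D)$. Hence $\epsilon(\|r\|_1+\|\delta\|_1)\le\frac32\Lambda\sigma$ almost surely, and
$$\|q-(Mg-\mu)\|_1\le\|r\|_1+\|\delta\|_1+\sigma\le(\tfrac32\chi+1)\sigma.$$
Adding the first bound in (9) yields the second. *Q.E.D.*

The next lemma is the main step of the upper bound. It says that averaging prices cannot move the minimizing injection very far. Its second half is a parametric sensitivity argument in the tradition of Cook et al. (1986).

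**Lemma 3.** *Let $\pi$ be a bounded random vector, and let $q$ minimize $\pi^\top q$ over $P$ almost surely. If $\|q-\bar q\|_1\le\tau$ almost surely, then some minimizer $\hat q$ of $(\mathbb E\pi)^\top q$ over $P$ has $\|\hat q-\bar q\|_1\le\kappa\tau/2$.*

**Proof.** List each line in both orientations, so that $P=\{q\in H:B_aq\le F_a\}$. Regard all linear functionals as functionals on $H$, and write $\bar\pi=\mathbb E\pi$.

Let $\mathcal A$ be the set of constraints that are tight at $q$ with positive probability. Put $s_a=F_a-B_a\bar q$ for $a\in\mathcal A$, and $s_a=0$ otherwise. By (1), $0\le s_a\le w_a\tau/2$. For $t\in[0,1]$, let
$$P_t=\{q\in H:\ B_aq\le F_a-ts_a\ \text{for all } a\}.$$
Each $P_t$ is a polytope containing $\bar q$, and $P_0=P$.

Almost surely, $-\pi$ lies in the cone generated by $\{B_a:a\in\mathcal A\}$. This cone is closed and convex, so it contains $-\bar\pi$. All constraints in $\mathcal A$ are tight at $\bar q$ in $P_1$. Thus $\bar q$ minimizes $\bar\pi$ over $P_1$, and is a convex combination of minimizing vertices of $P_1$. By convexity, it suffices to find, for each such vertex $v$, a minimizer over $P_0$ within distance $\kappa\tau/2$ of $v$.

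Choose a functional $\ell$ with three properties:

- $v$ is its unique minimizer over $P_1$;
- it is not in the span of fewer than $n-1$ rows $B_a$;
- every cone generated by rows $B_a$ that contains $-\ell$ also contains $-\bar\pi$.

This is possible because the normal cone at $v$ is full-dimensional and contains $-\bar\pi$, and there are finitely many such spans and closed cones.

For each $t$, a basic optimal dual solution expresses $-\ell$ as a positive combination of exactly $n-1$ independent rows. Their lines form a spanning tree. The minimizer $v(t)$ of $\ell$ over $P_t$ is therefore unique, and it solves $B_av(t)=F_a-ts_a$ on that tree. By the third property, $v(t)$ also minimizes $\bar\pi$ over $P_t$.

Each such tree gives a feasible point for a closed interval of values of $t$, and finitely many of these intervals cover $[0,1]$. On each interval $v(t)$ is affine, with $|B_a\dot v|=s_a\le w_a\tau/2$ on the tree. Hence $\|\dot v\|_1\le\kappa\tau/2$, and $\|v(0)-v\|_1\le\kappa\tau/2$. *Q.E.D.*

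**Proof of Theorem 2(a).** Let $z$ minimize $J$ over all of $Z$, so that (9) holds. Keep its reserves fixed. Then $Q(z,D)=c^\top g+\psi(D-Mg)$, where
$$\psi(d)=\min\{c^\top u+h(\delta):\ -r^{dn}\le u\le r^{up},\ Mu+\delta-d\in P\}$$
is finite and convex on $\mathbb R^n$.

The set point $g$ minimizes $c^\top g+\mathbb E\psi(D-Mg)$ over the box $[r^{dn},K-r^{up}]$. For finite convex integrands with finite expectation, the subdifferential of the expectation is the expectation of the subdifferential (Shapiro et al. 2009, Chapter 7). Hence there is a measurable $\pi\in\partial\psi(D-Mg)$ such that $g$ minimizes $(c-M^\top\mathbb E\pi)^\top g$ over the box.

Subgradients of $\psi$ are Lagrange multipliers. So $\pi\in\Pi$, and the real-time injection $q$ minimizes $\pi^\top q$ over $P$. Take $\hat q$ from Lemma 3 with $\tau=(2\chi+1)\sigma$, and forecast $(Mg-\hat q,r^{up},r^{dn})$. The requirements fix the reserves of every unit. With reserves fixed, $(g,0,\hat q)$ satisfies the optimality conditions of (2) with multiplier $\mathbb E\pi$. The forecast therefore induces $z$, and is optimal. Finally,
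$$\|\hat D-\mu\|_1\le\|Mg-\mu-\bar q\|_1+\|\bar q-\hat q\|_1\le\tfrac12\chi\sigma+(\chi+\tfrac12)\kappa\sigma\le\tfrac32\chi\kappa\sigma.$$
The last step uses $\chi\ge2$ and $\kappa\ge2$, the latter because $q=d_a$ is admissible in the definition of $\kappa$ by (1). *Q.E.D.*

**Proof of Theorem 2(b).** Let a tree $T$ and an injection $q^\star$ attain $\kappa$. By convexity of the norm, we may orient $T$ so that $B_aq^\star=w_a$ for all $a\in T$. Sums below run over $T$.

*The instance.* Define $v\in H$ by $B_av=1$ on $T$. Set $F_a=1$ on $T$ and $F_a=|B_av|+1$ elsewhere. Each bus has one unit of capacity 2, with zero reserve caps and reserve prices 2. For a small $\eta\le1/(4n)$, let
$$\mu=\mathbf 1-v,\qquad c=\mathbf 1-\eta\sum B_a^\top,\qquad\lambda^{LS}=3,\qquad\lambda^{SP}=1.$$
Then $v$ is the unique minimizer of $c^\top q$ over $P$. We have $\pi^0=c$, $V=c^\top(\mu+v)$ and $\epsilon\ge7/4$, so $\chi<3$. The load is $\mu\pm\frac\sigma2d_a$, with the sign and the line $a\in T$ chosen uniformly.

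*The optimal plan.* For a set point $g$, write
$$m_a=1-B_a(g-\mu),\qquad m_a^*=w_a\sigma/2,\qquad Y=\mathbb E\|\delta\|_1.$$
When $D=\mu-\frac\sigma2d_a$, the limit on line $a$ and (1) force $\|\delta\|_1\ge(m_a^*-m_a)_+$. Together with power balance, this gives
$$\sum(m_a^*-m_a)_+\le2nY,\qquad|\mathbf 1^\top(g-\mu)|\le Y.\tag{10}$$
Identity (7) with $\pi=c$ gives $\Delta\ge\eta\sum m_a+(\epsilon-n\eta)Y$. Using (10),
$$\Delta\ge\eta\sum m_a^*+\eta\sum(m_a-m_a^*)_++Y.\tag{11}$$
Let $g^*=\mu+v-\frac\sigma2q^\star$. It has $m=m^*$, and by (1) it needs no imbalance when $\sigma$ is small. Its excess cost is $\eta\sum m_a^*\le\eta n\sigma$. By (10) and (11), it is the unique minimizer of $J$.

*The forecast.* Suppose that $g$ has at most $k$ times this excess cost. Then (10) and (11) give $Y\le k\eta n\sigma$ and $g=\mathbf 1+O(\sigma)$. For small $\sigma$, all units are strictly within their limits, so $\pi=c$ is the only supporting energy price. By (5) and Theorem 1, the only load forecast inducing $g$ is $\hat D=g-v$. For $g^*$, the bias is $-\frac\sigma2q^\star$, whose norm is $\kappa\sigma/2$.

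For the last claim, take $s\in\{\pm1\}^n$ with $s^\top q^\star=\kappa$, and write $s=\alpha\mathbf 1+\sum\gamma_aB_a^\top$. Here $|\alpha|\le1$ and $\sum\gamma_aw_a=\kappa$. Also $\gamma_a\ge0$, because $q^\star$ maximizes $s^\top q$ subject to $|B_aq|\le w_a$ on $T$. Since $B_a(\mu-\hat D)=m_a$, (10) yields
$$\|\hat D-\mu\|_1\ge s^\top(\mu-\hat D)\ge\sum\gamma_am_a-Y\ge\tfrac12\kappa\sigma-(2n\max_a\gamma_a+1)\,k\eta n\sigma.$$
The $\gamma_a$ do not depend on $\eta$, so this is at least $\kappa\sigma/3$ when $\eta$ is small enough. *Q.E.D.*

**Proof of Proposition 1.** We use two classical facts (see Lyons and Peres 2016). Foster's theorem states that $\sum_aw_a=n-1$. Kirchhoff's theorem states that the DC flow of an injection is the mean of the flows routing it on a random spanning tree $T$, drawn with probability proportional to $\prod_{a\in T}1/x_a$.

A uniformly random cut contains each line with probability $1/2$. So some set $S$ of buses has a cut with $\sum_{a\in\partial S}w_a\ge(n-1)/2$. For each tree $T$, write $\mathbf 1_S^\top q=\sum_{a\in T}y_a(T)B_aq$ on $H$, and set $y_a(T)=0$ off $T$. Since $\|q\|_1\ge2\,\mathbf 1_S^\top q$ on $H$, we have $\kappa\ge2\sum_aw_a|y_a(T)|$.

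The numbers $y_a(T)/x_a$ form the flow on $T$ that routes the injection $L\mathbf 1_S$. Its DC flow has magnitude $1/x_a$ on each line of the cut. By Kirchhoff's theorem, $|\mathbb Ey_a(T)|=1$ on those lines. Averaging over $T$ gives $\kappa\ge n-1$.

On a radial network $w_a=1$, so $\kappa\le2(n-1)$. Equality holds when unit flows run from one side of the bipartition to the other.

On a ladder with equal reactances, $w_a\ge1/3$ because degrees are at most 3. Send flow $1/3$ out along one rail, across the last rung, and back along the other rail. The $j$th rung from the turning end then carries $(2j-1)/3$. In total $n^2/12$ crosses between the rails, so $\kappa\ge n^2/6$. Conversely, for any admissible $q$, each of the fewer than $3n/2$ lines carries at most $n-1$, so $\kappa\le3n^2$.

On the triangle, the two unit lines have $w_a\ge1/2$. A flow of $1/2$ along the path they form puts $1/x$ on the third line, so $\kappa\ge2/x$. *Q.E.D.*

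**Proof of Theorem 3.** *(a)* Induce an optimal plan by (6). Its bias is $(Mg-\mu-\bar q)+(\bar q-\hat q)$. The first term is bounded by (9), and the second lies in $P-P=2P$.

*(b)* We make every unit the best provider of one layer of reserve, as in screening-curve analysis (Stoft 2002). Choose $y\in(1/4,1)^n$ with distinct entries such that $v$ uniquely minimizes $y^\top q$ over $P$. This is possible because $y$ may be scaled and shifted by multiples of $\mathbf 1$. Number the buses so that $y$ is increasing, and set
$$c_i=\sqrt{y_i},\qquad p_i:=p_i^{dn}=\tfrac12(1-c_i)^2,\qquad K_i=\bar r_i^{dn}=2,\qquad\bar r_i^{up}=0.$$
Let $p^{up}_i=\lambda^{LS}=\lambda^{SP}=1$ and $\mu=e_1-q^0$. Assumption 2 holds with $\pi^0=c_1\mathbf 1$. With $s=\sigma/n$ and $\xi$ uniform on $(0,1)$, let
$$D=\mu+s\sum_i\big(1\{\xi>c_i\}-(1-c_i)\big)e_1.$$

Apply Lemma 1 with $\pi=u\mathbf 1$, where $u=\xi$ if $\xi>c_1$, and $u=c_1-p_1/c_1$ otherwise. Then $u\in(0,1)$, $\mathbb Eu=c_1$ and $\mathbb E(u-c_i)_+=p_i$. It follows that
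$$\Phi_i=-(c_i-c_1)(g_i-r_i^{dn})\le0,$$
so $J\ge\mathbb E[u\mathbf 1^\top D]$. Equality requires that $\delta=0$, that $g_i=r_i^{dn}$ for $i\ge2$, and that unit $i$ be at the top of its range when $\xi>c_i$ and at the bottom otherwise. Power balance then forces
$$r_i^{dn}=s\ \ (\text{all } i),\qquad g_i=s\ \ (i\ge2),\qquad g_1=1+s-s\sum_i(1-c_i).$$
Under this plan the real-time injections are $q^0+O(\sigma)$, which congest no line for small $\sigma$. So equality holds, and this plan is the unique minimizer of $J$ over $Z$.

Each unit chooses from the triangle $0\le r_i^{dn}\le g_i\le2$. Unit 1 is interior to it, so supporting prices must have $\pi_1=c_1$ and $\rho^{dn}=p_1$. Every other unit is interior to the edge $g_i=r_i^{dn}$, which forces
$$\pi_i=c_i+p_i-p_1=\tfrac12(1+y_i)-p_1\in(0,1).$$
This formula also holds for $i=1$. These prices do support the plan, since $p_i<p_1$ for $i\ge2$. Their unique minimizer on $P$ is $v$. By (5) and Theorem 1, the unique optimal load forecast is $g-v$. Its bias differs from $q^0-v$ by $g-e_1$, which has norm at most $2\sigma$.

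*(c)* Let buses 1 and 2 share a zone, and give all other units zero capacity. Put $b=F_{\min}/20$ and $t=1/(2k)$. For the first two units, set
$$K_i=\bar r_i^{dn}=2b,\qquad\bar r_i^{up}=0,\qquad(c_1,c_2)=(1,2),\qquad(p_1^{dn},p_2^{dn})=(1,t).$$
All remaining prices are 1, except $\lambda^{LS}=1+1/t$. Let $\mu=be_1$ and $D=\mu+\sigma(\xi-t)e_1$, where $\xi$ is Bernoulli with mean $t$. Then $\pi^0=\mathbf 1$ and $V=b$.

Consider the plan $g_1=b-t\sigma$, $r_1^{dn}=0$, $g_2=r_2^{dn}=\sigma$. It is supported by $\pi_1=1$, $\pi_2=1+t$ and $\rho^{dn}=1$, with generic prices in $(0,1)$ at the other buses. For small $\sigma$, its excess cost is at most $2t\sigma=\sigma/k$. It remains to show that every plan induced by a forecast with $\|\hat D-\mu\|_1\le F_{\min}/2$ has $\Delta\ge\sigma$.

For such a plan, $d=\hat D-Mg$ has $\|d\|_1<F_{\min}$. Put $\delta'=(\mathbf 1^\top d)e_1$ and $q'=\delta'-d$. By (1), $q'$ congests no line. No imbalance with the same sum is cheaper than $\delta'$, so $(z,\delta',q')$ also solves (2). By (5), $z$ is supported by a uniform price $u\mathbf 1$.

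With the best choice of reserve, the two units earn, per unit of output,
$$u-1+(\rho^{dn}-1)_+\qquad\text{and}\qquad u-2+(\rho^{dn}-t)_+.$$
The first exceeds the second by at least $t$. Hence either $g_1=2b$ or $g_2=0$.

If $g_1=2b$, then (8) gives $\Delta\ge\epsilon b$, which exceeds $\sigma$ for small $\sigma$. If $g_2=0$, apply Lemma 1 with the uniform price $1+1/t$ when $\xi=1$ and $-t/(1-t)$ when $\xi=0$. All $\Phi_i$ vanish, and the bound reads $J\ge b+\sigma$. *Q.E.D.*

**Proof of Corollary 1.** If every zone is a single bus, apply Theorem 2(a). Otherwise apply Theorem 3(c) with $k=2$. The optimal excess cost there is at most $\sigma/2$, so every optimal bias has norm greater than $F_{\min}/2$. *Q.E.D.*

**Proof of Proposition 2.** The optimal cost is unchanged by Theorem 1. Let an optimal plan be supported by prices with $\pi\in\Pi$. Choose any spanning tree $T$, and orient it so that $\pi=\alpha\mathbf 1-\sum_{a\in T}y_aB_a^\top$ with $y_a\ge0$. Tighten the constraint $B_aq\le F_a$ to $B_aq\le B_a\bar q$ for each $a\in T$. Then $\bar q$ minimizes $\pi^\top q$ over the new polytope. By (6), the load forecast $Mg-\bar q$ induces the plan, and (9) bounds its bias. *Q.E.D.*

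## Appendix B. Verification of the Motivating Example

The line flows are
$$f_{12}=0.5q_1-0.4q_2,\qquad f_{13}=0.5q_1+0.4q_2,\qquad f_{23}=0.5q_1+0.6q_2.$$
For $\pi^0=(3,4,8)$ we have $\pi^{0\top}q=-10f_{13}$ on $H$. Lemma 1 with $\pi=\pi^0$ and $\sigma=0$ shows that $V=27$. It also shows that the only plan attaining $V$ has outputs $(5,5,1,1)$ and no reserves. Let $s=\pm1$ be the sign of the load error.

*The optimal plan.* Apply Lemma 1 with $\pi=\pi^0+2.2s\mathbf 1$. The profits are:

- U1: $3g+2.7r^{up}-0.3r^{dn}\le15$;
- U2: $g+r^{up}\le5$;
- U4: $-0.1(r^{up}+r^{dn})\le0$;
- U8: $-1.3(r^{up}+r^{dn})\le0$.

Thus $J\ge(57+2.2\sigma)-10-20=27+2.2\sigma$. Equality requires $\delta=0$ and $f_{13}=1$ in both scenarios. It holds exactly when U2 has range $[5-2\sigma,5]$ and the units U1, U4 and U8 produce $5$, $1+1.25\sigma$ and $1-0.25\sigma$ without reserves. In operation, $f_{12}=1-\sigma$.

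*The optimal forecast.* In any supporting prices, U4 and U8 force $\pi_2=4$, $\pi_3=8$ and $\rho^{up}\le1.2$, while U1 forces $\rho^{dn}\le0.3$. So U2 holds no downward reserve. It has $g=5-2\sigma$ and $r^{up}=2\sigma$, which requires $\pi_1-2=\rho^{up}-0.6\ge0$. Hence $\pi_1\in[2,2.6]$. The choice $\pi_1=2.3$, $\rho^{up}=0.9$, $\rho^{dn}=0$ does support the plan.

For all such prices,
$$\pi^\top q=-10f_{13}-(3-\pi_1)(f_{12}+f_{13}).$$
The unique minimizer over $P$ has $f_{13}=1$ and $f_{12}=3$, that is, $\hat q=(4,-2.5,-1.5)$. Then $\hat D=Mg-\hat q$ is the stated forecast.

*Forecasts without phantom congestion.* Suppose that a plan has $\Delta<3.4\sigma$ and that lines 12 and 23 are below their limits in (2). By compactness, such plans approach the unique plan for $\sigma=0$ as $\sigma\to0$. For small $\sigma$, we therefore again have $\pi_2=4$, $\pi_3=8$, $\rho^{up}\le1.2$ and $\rho^{dn}\le0.3$. Since only line 13 can be congested, $\pi_1=3$. At these prices U2 produces 5 and holds no reserves.

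Apply Lemma 1 with $\pi=\pi^0+s\,(3.4,\,2.4,\,-1.6)$. Then $\pi^\top q=-10(1-s)f_{13}$, whose minimum has mean $-10$. The four profits are at most $15$, $5$, $0$ and $0$. Hence $J\ge27+3.4\sigma$, a contradiction. *Q.E.D.*
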